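# Optimal exponents for weighted skeleton and CUR similarity matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the columns of $\mathbf W$ be noise-free data from a union of independent subspaces of dimension at most $d$. Aldroubi, Sekmen, Koku and Cakmak showed that, for generic data, a skeleton factorization $\mathbf W=BP$ yields the similarity matrix $Q^d$, where $Q=abs(P^TP)$. We determine how far a good choice of skeleton can lower this exponent when genericity is weakened to the necessary condition that no cluster splits into two parts with independent spans. If the skeleton columns may be rescaled, the optimal worst-case exponent for a cluster of dimension $d$ with $n>d$ points is exactly
$$1+\lfloor\log_2\min\{d,\,2(n-d)\}\rfloor .$$
Without rescaling, it lies between this number and its double. The lower bound comes from explicit data on which no skeleton does better. For CUR decompositions with rescaled columns and at most $s$ extra columns per cluster, we find the exact worst-case exponent for every $d$ and $s$. If any $\sigma$ points of a cluster are independent, that exponent is $\log_2\left(1+\frac{d}{\sigma(s+1)}\right)+O(1)$. The proofs also show that every connected matroid of rank $d\ge1$ has a basis whose fundamental graph has diameter at most $2\lfloor\log_2d\rfloor+2$. This is sharp for every $d$ and improves the $O(\sqrt d)$ bound of Lubiw and Pathak.

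*Keywords:* Subspace segmentation, Similarity matrix, Skeleton decomposition, CUR decomposition, Fundamental graph of a matroid

## 1. Introduction

This paper concerns the limits of a factorization method for subspace segmentation. The input is a matrix $\mathbf W=[w_1\cdots w_N]\in\mathbb R^{D\times N}$ whose columns lie in a union $\mathcal U=\bigcup_{i=1}^MS_i$ of unknown independent subspaces. The method has three steps:

1) select columns of $\mathbf W$ that span its column space,
2) compute the matrix $P$ of coefficients of the data in these columns,
3) raise $Q=abs(P^TP)$ to a power whose nonzero entries mark exactly the pairs of points from a common subspace.

We ask for the smallest power in the third step that a good choice in the first step can guarantee.

Unions of subspaces model, among other things, trajectories of rigid objects and images of faces under varying light [1]. Several segmentation methods follow the steps above. Selecting all columns gives the shape interaction matrix of Costeira and Kanade [2], and selecting the pivot columns gives the reduced row echelon method [3]. Aldroubi, Sekmen, Koku and Cakmak [4] placed these methods and the skeleton decomposition in one framework. They proved that the power $d_{max}=\max_i\dim S_i$ suffices for generic data. Aldroubi, Hamm, Koku and Sekmen [5] extended the framework to CUR decompositions with redundant columns, with the same exponent and the same hypothesis.

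For generic data the choice of skeleton is immaterial, because the exponent 2 always works (Remark 1). Genericity is a strong hypothesis, however: in dimension four it excludes any three coplanar vectors. The method needs only that no cluster split into two parts with independent spans. Under this weaker hypothesis the exponent $d_{max}$ remains valid, and it is sharp for the constructions of [2,3] (Proposition 1). The choice of columns then becomes important.

The closest earlier result on that choice comes from a different subject. In a study of basis reconfiguration, Lubiw and Pathak [6] showed that a connected matroid of rank $d$ has a basis whose fundamental graph has diameter $O(\sqrt d)$. For graphic matroids they obtained $O(\log d)$. By Lemma 1 below, their general bound gives a skeleton with exponent $O(\sqrt d)$. We prove a logarithmic bound for all matroids and find its exact form.

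The upper bounds use a theorem of Tutte [7], with a count of series pairs in the spirit of work on minimally connected matroids [8]. The examples are built by alternating series and parallel doubling, the operation that also produces the diamond graphs of metric geometry [9].

### 1.1. Paper contributions

- We find the exact worst-case exponent of the best weighted skeleton, for every cluster dimension and size (Theorem 2). The skeleton can be found in polynomial time, and almost all weights work. For unweighted skeletons we determine the exponent within a factor of two.
- We find the sharp bound, in terms of rank, on the least diameter of a fundamental graph of a connected matroid (Corollary 1).
- We find the exact trade-off between the exponent and the number of extra columns in a weighted CUR decomposition (Theorem 3). In the worst case, a bounded exponent requires a number of extra columns proportional to the dimension.
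- We determine, up to an additive constant, how this trade-off changes as the data become more generic (Theorem 4).
- We give nongeneric data on which the reduced row echelon form and the shape interaction matrix need exponent $d$. On the same data, a uniformly random skeleton needs exponent at least $d/10$ with high probability (Proposition 1).

## 2. Preliminaries

Subspaces are *independent* if their sum is direct. The data points in one subspace form a *cluster*. We write $abs(A)$ for the entrywise absolute value of $A$, and $A^\dagger$ for its Moore–Penrose inverse.

**Definition 1** *(Connected and $\sigma$-generic data).* A family of at least two nonzero vectors is *connected* if it has no partition into two nonempty parts with independent spans. Its *dimension* $d$ is the dimension of its span. For $1\le\sigma\le d$, a connected family is *$\sigma$-generic* if any $\sigma$ of its members are linearly independent.

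The generic data of [4] are the case $\sigma=d$. The case $\sigma=1$ imposes nothing beyond connectedness.

**Definition 2** *(Similarity matrix and order [4]).* A symmetric matrix is a *similarity matrix* for $\mathbf W$ if its $(i,j)$ entry is nonzero exactly when $w_i$ and $w_j$ are in the same cluster. The *order* of $Q$ is the least $k\ge1$ for which $Q^k$ is a similarity matrix.

**Definition 3** *(Weighted CUR decomposition).* Suppose the columns $\mathbf W_J$ indexed by $J$ span the column space of $\mathbf W$. Given positive weights $\lambda=(\lambda_j)_{j\in J}$, put $\Lambda=\operatorname{diag}(\lambda)$ and
$$P=(\mathbf W_J\Lambda)^\dagger\mathbf W,\qquad Q(J,\lambda)=abs(P^TP).$$
The set $J$ has *excess at most $s$* if it contains at most $\dim S_i+s$ points of the $i$th cluster, for each $i$. A set of excess zero is a *skeleton*.

With unit weights, $P$ is the matrix $U^\dagger R$ of [5]. Indeed, the selected rows $R$ span the row space of $\mathbf W$, so $Ux=Re_j$ and $\mathbf W_Jx=w_j$ have the same solutions. For a skeleton, this is the matrix $A^{-1}R$ of [4, Theorem 6]. A weighted skeleton $\mathbf W_J\Lambda$ is one of the bases permitted in [4, Theorem 2], and column weights are also customary in CUR approximation [10]. Replacing $abs(P^TP)$ by its binary version does not change the order.

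We use standard matroid terminology [11]. The matroid of a family of vectors records its linearly independent subfamilies. Its *corank* is the number of elements minus the rank. A family is connected in the sense of Definition 1 exactly when its matroid is connected and has at least two elements. **All connected matroids below have at least two elements**, so they have no loops or coloops. The dual of the matroid of $[I\;X]$ is represented by $[X^T\;I]$.

**Definition 4** *(Fundamental graph).* Let $B$ be a basis of a matroid $\mathcal M$ on $E$. Call the elements of $B$ *basic* and the others *nonbasic*. The bipartite graph $G(\mathcal M,B)$ on $E$ joins $b\in B$ to $x\notin B$ when $(B\setminus\{b\})\cup\{x\}$ is a basis.

For vectors, $b$ and $x$ are adjacent when $w_b$ has a nonzero coefficient in the expansion of $w_x$. The graph $G(\mathcal M^*,E\setminus B)$ is the same graph with basic and nonbasic vertices interchanged. We need two known facts, both found in [11, Section 4.3].

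**Theorem 1** *(Matroid connectivity).*

1. *A matroid is connected if and only if its fundamental graph with respect to any one basis is connected* [12].
2. *If $\mathcal M$ is connected and has at least three elements, then for each element $y$ at least one of $\mathcal M/y$ and $\mathcal M\backslash y$ is connected* [7].

**Definition 5** *(Cost).* Let $\mathcal M$ be connected, let $B$ be a basis, and let $F\subseteq E\setminus B$. The *cost* of a walk in $G(\mathcal M,B)$ is its number of visits to nonbasic vertices outside $F$. Let $\delta(B,F)$ be the least $t$ such that any two basic vertices are joined by a walk of cost at most $t$. Put
$$\delta_s(\mathcal M)=\min\{\delta(B,F): B\text{ a basis},\ F\subseteq E\setminus B,\ |F|\le s\}.$$

In particular, $2\delta(B,\emptyset)$ is the largest distance between basic vertices.

## 3. Main results

We begin with skeletons. Redundant columns, partial genericity and the standard constructions are treated in the subsections that follow.

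**Assumptions 1** *(Assumptions on data).* The subspaces $S_1,\dots,S_M$ are independent. The $i$th cluster is connected, has $n_i$ points, and spans $S_i$, which has dimension $d_i$. In particular, $n_i>d_i$.

**Theorem 2.** *Put $\kappa(d,n)=1+\lfloor\log_2\min\{d,2(n-d)\}\rfloor$.*

1. *Let $\mathbf W$ satisfy Assumptions 1, and let $k=\max_i\kappa(d_i,n_i)$. With polynomially many arithmetic operations one can find a skeleton $J$ such that $Q(J,\lambda)$ has order at most $k$ for almost every $\lambda$, and at most $2k$ for every $\lambda$.*
2. *For all $n>d\ge1$, there is a connected family of $n$ vectors of dimension $d$ with the following property. Whenever it is a cluster of $\mathbf W$, the order of $Q(J,\lambda)$ is at least $\kappa(d,n)$ for every skeleton $J$ and every $\lambda$.*

We prove this through four lemmas. The first converts orders into costs, the next two give the upper bound, and the last supplies the examples.

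**Lemma 1.** *The matrix $Q(J,\lambda)$ is the direct sum of the corresponding matrices of the separate clusters. For a single connected cluster, let $B\subseteq J$ be a basis and let $F=J\setminus B$. Then the order of $Q(J,\lambda)$ is at least $1+\delta(B,F)$ for every $\lambda$, with equality for almost every $\lambda$. If $F=\emptyset$, the order is at most $2+2\delta(B,\emptyset)$ for every $\lambda$.*

**Proof.** Choose a basis $B\subseteq J$ for all the data, and let $c_j\in\mathbb R^B$ be the coordinate vector of $w_j$. Its support is $\{j\}$ if $j$ is basic, and is the set of neighbors of $j$ otherwise. Write $\mathbf W=\mathbf W_BC$, where $C$ has columns $c_j$. Since $\mathbf W_B$ has full column rank and $C_J\Lambda$ has full row rank, $P=(C_J\Lambda)^\dagger C$. Hence
$$P^TP(i,j)=c_i^TH^{-1}c_j,\qquad H=\sum_{l\in J}\lambda_l^2c_lc_l^T. \tag{3.1}$$
By independence of the subspaces, each $c_j$ is supported in its own cluster. This proves the first assertion.

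Now consider one cluster. The matrix $Q=Q(J,\lambda)$ is nonnegative and has a positive diagonal. Thus $Q^k(i,j)>0$ exactly when $i$ and $j$ are within distance $k$ in the graph of nonzero entries of $Q$.

Partition $B$ into *blocks*, placing two vertices in the same block when a walk of cost zero joins them. Write $i\sim j$ if the supports of $c_i$ and $c_j$ meet a common block. The matrix $H$ is block diagonal for this partition, so $Q(i,j)\neq0$ implies $i\sim j$.

We show that the converse holds for almost all weights. Put $u_b=\lambda_b^{-2}$ for $b\in B$ and $t_f=\lambda_f^2$ for $f\in F$. With $U=\operatorname{diag}(u_b)$ and $T=\sum_{f\in F}t_fc_fc_f^T$, the entry (3.1) is the rational function
$$c_i^T(I+UT)^{-1}Uc_j. \tag{3.2}$$
Suppose $i\sim j$. Take a shortest cost-zero path $b_0,f_1,b_1,\dots,f_m,b_m$ from the support of $c_i$ to that of $c_j$, allowing $m=0$. Set the variables of the vertices on this path equal to one, and all other variables equal to zero. Let $T_0$ be the principal submatrix of $T$ on $b_0,\dots,b_m$. It is positive semidefinite, so $I+UT$ is invertible and
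$$(I+UT)^{-1}U=(I+T_0)^{-1}\oplus0 .$$

Since the path is shortest, its basic vertices meet the support of $c_i$ only in $b_0$, that of $c_j$ only in $b_m$, and that of $c_{f_l}$ only in $b_{l-1},b_l$. Thus $I+T_0$ is tridiagonal with no zero on its subdiagonal. By the cofactor formula, the corner entry of its inverse is nonzero. So (3.2) is nonzero at this point, and therefore it is nonzero for almost all positive weights.

Suppose that $Q$ has order $k$. Any $b,b'\in B$ are then linked by a chain $b=i_0\sim i_1\sim\dots\sim i_k=b'$. Moving within a block costs nothing. Moving between two points in the support of $c_{i_l}$ costs at most one, and this is needed only for $0<l<k$. Hence $\delta(B,F)\le k-1$.

Conversely, given $i$ and $j$, join their supports by a walk of cost $t\le\delta(B,F)$. If $x_1,\dots,x_t$ are its nonbasic vertices outside $F$, then $i\sim x_1\sim\dots\sim x_t\sim j$. So the order is at most $1+\delta(B,F)$ for almost all weights.

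Finally, if $F=\emptyset$, then $P^TP(b,x)=\lambda_b^{-2}c_x(b)$ for $b\in B$. Every edge of the fundamental graph is then a nonzero entry of $Q$, and that graph has diameter at most $2\delta(B,\emptyset)+2$. □

**Remark 1.** The fundamental graphs of a generic cluster are complete bipartite. By the last paragraph of the proof, every skeleton of generic data has order at most two, with any weights. At the other extreme, suppose a cluster splits into two parts with independent spans. Then (3.1) vanishes between the parts, and no power of any $Q(J,\lambda)$ is a similarity matrix. So connectedness cannot be dropped. Its role for the shape interaction matrix is also noted in [13, Appendix C].

**Lemma 2.** *Every connected matroid $\mathcal M$ has a connected minor $\mathcal N=\mathcal M/Y\backslash Z$ with the following properties.*

1. *For every basis $B'$ of $\mathcal N$, the set $B=B'\cup Y$ is a basis of $\mathcal M$, and $G(\mathcal N,B')$ is an induced subgraph of $G(\mathcal M,B)$. Every vertex of $B$ is adjacent to a nonbasic vertex of this subgraph.*
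2. *Either $|E(\mathcal N)|=2$ or $|Y|\ge|E(\mathcal N)|$.*

**Proof.** Start with $Y=Z=\emptyset$. While the current minor $\mathcal N$ has at least three elements, make either of the following moves if one is available for some $y\in E(\mathcal N)$:

- Add $y$ to $Y$, provided that $\mathcal N/y$ is connected.
- Add $y$ to $Z$, provided that $\mathcal N\backslash y$ is connected and $\mathcal M\backslash(Z\cup\{y\})$ has no coloop.

Throughout, $\mathcal N$ is connected and $\mathcal M\backslash Z$ has no coloop. We never contract a loop or delete a coloop. Hence $Y$ is independent, and $\mathcal M\backslash Z$ has the same rank as $\mathcal M$.

It follows that $B'\subseteq E(\mathcal N)$ is a basis of $\mathcal N$ exactly when $B'\cup Y$ is a basis of $\mathcal M$. This gives the assertion about induced subgraphs. A vertex $b\in B$ is not a coloop of $\mathcal M\backslash Z$, so it can be exchanged for an element outside $B\cup Z$. That element belongs to $E(\mathcal N)\setminus B'$. This proves part 1.

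Suppose the process stops with at least three elements, and let $y\in E(\mathcal N)$. The first move is unavailable, so $\mathcal N\backslash y$ is connected by Theorem 1. The second move is also unavailable, so $\mathcal M\backslash(Z\cup\{y\})$ has a coloop $\phi(y)$. Equivalently, $\phi(y)\ne y$ is parallel to $y$ in the loopless matroid $\mathcal L=(\mathcal M\backslash Z)^*$.

The restriction of $\mathcal L$ to $E(\mathcal N)$ is $\mathcal N^*$. It has no parallel pair $y,y'$, since otherwise $y'$ would be a loop of the connected matroid $\mathcal N^*/y=(\mathcal N\backslash y)^*$. Therefore $\phi(y)\in Y$. Since parallelism is transitive, $\phi$ is also injective. This proves part 2. □

Lemma 2 reduces distances between basic vertices to distances between nonbasic vertices of a smaller matroid. We can therefore continue the reduction in the dual.

**Lemma 3.** *A connected matroid $\mathcal M$ of rank $d$ and corank $c$ satisfies*
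$$\delta_0(\mathcal M)\le\log_2\min\{d,2c\}.$$

**Proof.** We use induction on the number of elements. If $d=1$, then $\delta_0(\mathcal M)=0$. Assume $d\ge2$, so that the right side is at least one, and take $\mathcal N$ from Lemma 2. If $\mathcal N$ has two elements, its single nonbasic vertex is adjacent to all of $B$, and $\delta_0(\mathcal M)\le1$.

Otherwise, let $\mathcal N$ have rank $d'$ and corank $c'$. Then
$$d=d'+|Y|\ge2d'+c',\qquad c=c'+|Z|\ge c',$$
and consequently
$$\min\{d,2c\}\ge2\min\{c',2d'\}. \tag{3.3}$$
The smaller matroid $\mathcal N^*$ is connected, with rank $c'$ and corank $d'$. By induction, $\mathcal N$ has a basis $B'$ for which any two *nonbasic* vertices are within distance $2\log_2\min\{c',2d'\}$. Every vertex of $B'\cup Y$ is adjacent to one of them. Hence
$$\delta_0(\mathcal M)\le1+\log_2\min\{c',2d'\},$$
and (3.3) finishes the proof. □

We turn to the examples. Fix $m\ge2$, let $X_1$ be the column of $m$ ones, and define
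$$X_{k+1}=\begin{bmatrix}X_k^T\\ X_k^T\\ I\end{bmatrix},\qquad \mathbf W_{m,k}=[\,I\;\;X_k\,]. \tag{3.4}$$
Let $\mathcal M_{m,k}$ be the matroid of $\mathbf W_{m,k}$. Then $\mathcal M_{m,k+1}$ arises by duplicating every point of $\mathcal M_{m,k}$ and taking the dual.

If $X_k$ has size $a_k\times a_k'$, then $a_{k+1}=a_k+2a_k'$ and $a_{k+1}'=a_k$. It follows that $a_k'\le a_k$, that $a_k+a_k'=(m+1)2^{k-1}$, and that $a_{k+2}=a_k+(m+1)2^k$. Writing $q_h=(4^h-1)/3$, we obtain
$$a_{2h}=1+(m+1)q_h,\qquad\text{and for } m=2,\quad (a_k,a_k')=(2^k,2^{k-1}). \tag{3.5}$$

A *parallel extension* replaces elements by nonempty classes of parallel copies. A *series extension* is the dual operation. Both preserve real representability. Each added parallel element raises the corank by one, and each added series element raises the rank by one.

**Definition 6** *(Layered matroid).* A fundamental graph is *$(m,k)$-layered* if its vertices can be given nonnegative integer heights, and those of positive height can be divided into $m$ classes called *legs*, so that:

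- the heights of adjacent vertices differ by exactly one,
- no edge joins two different legs,
- each leg contains a basic vertex of height $k$, called a *tip*.

A connected matroid is *$(m,k)$-layered* if all its fundamental graphs are.

**Lemma 4.** *The matroid $\mathcal M_{m,k}$ is $(m,k)$-layered, and series and parallel extensions preserve this property. In an $(m,k)$-layered graph, a path between tips of different legs has at least $2k$ edges. If $k=2h$, it contains at least $h$ nonbasic vertices from each of the two legs.*

**Proof.** A basis of a parallel extension consists of one copy of each element of a basis $B$ of the original matroid. Its fundamental graph is obtained from that of $B$ as follows. Each further copy of a nonbasic element is a twin of that element, with the same neighbors. Each further copy of a basic element is a nonbasic leaf attached to that element. By duality, a series extension adds basic twins and basic leaves.

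Give a twin the height and leg of its original. Give a leaf the height of its neighbor plus one, and put it in the neighbor's leg, or in the first leg if the neighbor has height zero. This preserves connectedness and all the conditions of Definition 6.

Every fundamental graph of $\mathcal M_{m,1}$ is a star with $m$ basic leaves, so it is $(m,1)$-layered. When every point of an $(m,k)$-layered matroid is duplicated, each tip acquires a nonbasic leaf of height $k+1$. Passing to the dual makes these leaves basic. This applies to every basis, so the first assertion follows by induction.

A path can leave a leg only through height zero. A path between tips of different legs therefore visits all heights $1,\dots,k$ in both legs, and also height zero. When $k=2h$, its vertices of odd height are nonbasic. The remaining assertions follow. □

**Proof of Theorem 2.** For part 1, apply Lemma 3 to each cluster and then use Lemma 1. The construction removes at most $N$ elements in total. Each removal needs $O(N)$ tests for connectivity or coloops, and each test can be made by Gaussian elimination and a search of a fundamental graph. The clusters themselves are the components of any fundamental graph of $\mathbf W$. So the construction takes polynomially many operations.

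Part 2 is trivial for $d=1$. Otherwise put $k=\kappa(d,n)-1\ge1$, so that $d\ge2^k$ and $n-d\ge2^{k-1}$. By (3.5), series and parallel extensions turn $\mathcal M_{2,k}$ into a real-representable matroid of rank $d$ with $n$ elements. By Lemma 4, every one of its bases satisfies $\delta(B,\emptyset)\ge k$. Lemma 1 gives order at least $k+1$. □

Lemmas 2 and 3 do not use representability. They therefore give the sharp form of the bound in [6].

**Corollary 1.** *Every connected matroid of rank $d\ge1$ has a fundamental graph of diameter at most $2\lfloor\log_2d\rfloor+2$. For every $d$, there is a connected real-representable matroid of rank $d$ with no fundamental graph of smaller diameter.*

**Proof.** The upper bound follows from Lemma 3, because every nonbasic vertex has a basic neighbor. For $d=1$, three parallel points attain it. For $d\ge2$, put $k=\lfloor\log_2d\rfloor$, extend $\mathcal M_{2,k}$ in series to rank $d$, and duplicate every point. Every fundamental graph then has vertices of height $k+1$ in both legs, and their distance is at least $2k+2$. □

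**Example 1.** In dimension four, construction (3.4) gives
$$\mathbf W_{2,2}=\begin{bmatrix}1&0&0&0&1&1\\0&1&0&0&1&1\\0&0&1&0&1&0\\0&0&0&1&0&1\end{bmatrix}.$$
For every skeleton and all weights, $Q^2$ has a zero entry within this cluster. On the other hand, every connected cluster of dimension at most seven has a weighted skeleton for which $Q^3$ is a similarity matrix.

### 3.1. Similarity matrix via CUR decomposition

We now allow redundant columns, as in [5]. Let $\omega(d,s)$ be the least $k$ such that every connected cluster of dimension $d$ has a set $J$ of excess at most $s$, and weights $\lambda$, for which $Q(J,\lambda)$ has order at most $k$. By Lemma 1, $\omega(d,s)$ is the maximum of $1+\delta_s(\mathcal M)$ over connected real-representable matroids of rank $d$. For several clusters, the order is the largest of their separate orders.

**Theorem 3.** *Let $q_h=(4^h-1)/3$. Define $\Delta_0(k)=2^k-1$ and, for $s\ge1$,*
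$$\Delta_s(2h-1)=(s+2)q_h,\qquad\Delta_s(2h)=(s+3)q_h.$$
*Then, for all $d,k\ge1$ and $s\ge0$,*
$$\omega(d,s)\le k\quad\Longleftrightarrow\quad d\le\Delta_s(k).$$

**Proof.** The case $s=0$ follows from Theorem 2. Let $s\ge1$.

*Sufficiency.* Let $\mathcal N_0=\mathcal M$ be connected of rank $d$. For even $i$, obtain $\mathcal N_{i+1}$ by applying Lemma 2 to $\mathcal N_i$. For odd $i$, apply it to $\mathcal N_i^*$ and dualize the result. The sequence becomes constant once two elements remain. Write $\nu_i=|E(\mathcal N_i)|$. Whenever $\nu_{i+1}\ge3$, Lemma 2 gives
$$\nu_i\ge2\nu_{i+1},\qquad\text{and for even } i,\quad \operatorname{rank}\mathcal N_i\ge\operatorname{rank}\mathcal N_{i+1}+\nu_{i+1}. \tag{3.6}$$

Suppose $d\le(s+2)q_h$. If $\mathcal N_{2h-1}$ had corank greater than $s$, then $\nu_{2h-1}\ge s+2\ge3$. Ranks do not increase along the sequence, so (3.6) would give
$$d\ge1+\nu_1+\nu_3+\dots+\nu_{2h-1}\ge1+(s+2)q_h,$$
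a contradiction. Thus $\mathcal N_{2h-1}$ has corank at most $s$.

Choose any basis of $\mathcal N_{2h-1}$, let $F$ be its set of nonbasic elements, and lift the basis through the sequence to a basis $B$ of $\mathcal M$. By Lemma 2 and its dual, each $v_0\in B$ begins a walk $v_0,v_1,\dots,v_{2h-1}$ with $v_i\in E(\mathcal N_i)$. The last vertex lies in $F$, so the walk costs at most $h-1$. Any two vertices of $F$ are joined at no cost within the connected fundamental graph of $\mathcal N_{2h-1}$. Therefore $\delta(B,F)\le2h-2$, which proves $\omega(d,s)\le2h-1$.

If $d\le(s+3)q_h$, the same argument gives $\delta(B,F)\le2h-2$ with $|F|\le s+1$. Removing one vertex from $F$ raises the cost of a path by at most one. Hence $\delta_s(\mathcal M)\le2h-1$, and $\omega(d,s)\le2h$.

*Necessity.* Let $m\ge2$ and $d\ge1+(m+1)q_h$. By (3.5) and Lemma 4, a series extension of $\mathcal M_{m,2h}$ has rank $d$ and is $(m,2h)$-layered. Take any basis $B$ and any set $F$ of at most $s$ nonbasic vertices. If $s_a$ vertices of $F$ lie in leg $a$, Lemma 4 gives
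$$\delta(B,F)\ge2h-s_a-s_b\qquad(a\ne b).$$

If $d>(s+2)q_h$, take $m=s+1$. Some leg contains no vertex of $F$, and one of the other $s$ legs contains at most one. Thus $\omega(d,s)\ge2h$.

If $d>(s+3)q_h$, take $m=s+2$. Two legs avoid $F$, and $\omega(d,s)\ge2h+1$. □

For example, when $d\ge11$, the least excess that always allows order one is $d-2$. For order three it is $\lceil d/5\rceil-2$.

The proof of Theorem 3 works with any basis of the last minor. The basis constructed for Lemma 3 therefore serves for all $s$ at once. Algorithm 1 collects the steps. With probability one, its output has order at most $\omega(d_{max},s)$.

> **Algorithm 1:** Selection of columns attaining the worst-case bounds.
>
> **Data:** A matrix $\mathbf W$ satisfying Assumptions 1, and an integer $s\ge0$.
>
> **Result:** A set $J$ of excess at most $s$, and the matrix $Q(J,\lambda)$.
>
> 1. For each component of the matroid of $\mathbf W$, construct $\mathcal N_0,\mathcal N_1,\dots$ as above, until two elements remain. Regard the sequence as constant from then on.
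> 2. Lift a basis of the last minor to a basis $B$ of the component.
> 3. Find the least odd $i$ for which $\mathcal N_i$ has at most $s+1$ nonbasic elements. Let $F$ consist of $s$ of them, or of all of them if there are fewer.
> 4. Let $J$ be the union of the sets $B\cup F$. Draw the weights independently and uniformly from $[1,2]$, and form $Q(J,\lambda)$.

Step 1 already identifies the clusters. The algorithm shows that the bounds can be attained efficiently; it is not a faster way to cluster exact data.

### 3.2. Generic data – revisited

Define $\omega_\sigma(d,s)$ in the same way as $\omega(d,s)$, but over $\sigma$-generic clusters only. Up to an additive constant, this restriction has the effect of dividing the dimension by $\sigma$.

**Theorem 4.** *Let $1\le\sigma\le d$, $s\ge0$ and $e=\lfloor d/\sigma\rfloor$. Then*
$$\omega(e,s)\le\omega_\sigma(d,s)\le\omega(e,s)+6.$$
*In particular, with an absolute implied constant,*
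$$\omega_\sigma(d,s)=\log_2\Big(1+\frac d{\sigma(s+1)}\Big)+O(1).$$

**Proof.** *Lower bound.* We may assume $\omega(e,s)\ge2$. The proofs of Theorems 2 and 3 supply a matroid $\mathcal M_{m,k}$ of rank $a\le e$ whose layering forces order at least $\omega(e,s)$ at excess at most $s$. It has at most $2a$ elements. Its circuits have at least three elements, since it is either a circuit of size $m+1$ or the series doubling of a loopless matroid.

Replace every element by $\ell=\lceil\sigma/2\rceil$ elements in series. Each circuit is replaced by the union of its series classes, so it has at least $3\ell>\sigma$ elements. The new rank is at most
$$a+2a(\ell-1)\le\sigma a\le d.$$
A further series extension brings the rank to $d$ without shortening any circuit. The resulting data are $\sigma$-generic, and Lemma 4 shows that the layering is retained.

*Upper bound.* Let $\mathcal M$ be the matroid of a $\sigma$-generic cluster of dimension $d$, and fix a basis $B$. Every nonbasic vertex has at least $\sigma$ neighbors. We use the usual greedy construction of a small connected dominating set.

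Begin with a set $T$ consisting of one nonbasic vertex, and a set $K$ consisting of that vertex and one neighbor. As long as some nonbasic vertex has distance at least four from $T$, there is one at distance exactly four. Add it to $T$, and add to $K$ a path of length four joining it to the old $T$.

The vertices of $T$ have disjoint neighborhoods, so $|T|\le e$. At the end, $K$ induces a connected graph with at most $2e-1$ basic vertices, and every basic vertex is within distance three of $K$.

Contract the basic elements outside $K$ and delete the nonbasic elements outside $K$. The resulting minor $\mathcal N$ has the graph induced on $K$ as a fundamental graph. It is therefore connected and has rank at most $2e-1$. By successive exchanges within $K$, replace $B\cap K$ by a basis attaining $\delta_s(\mathcal N)$, and take the corresponding set $F$.

These exchanges do not increase distances to $K$. To see this, exchange $b,x\in K$ and consider a vertex $v\notin K$. If $v$ is adjacent to $b$ or $x$ before the exchange, it is adjacent to one of them afterwards. If it is adjacent to neither, its row or column in the coefficient matrix is unchanged, so it keeps all its neighbors. The assertion follows by induction on the distance to $K$.

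Every basic vertex therefore still reaches $K$ in at most three steps. With one more step if needed, it reaches a basic vertex of $K$ at cost at most two. Hence
$$1+\delta_s(\mathcal M)\le1+\delta_s(\mathcal N)+4\le\omega(2e,s)+4\le\omega(e,s)+6.$$
The last two inequalities use Theorem 3 and $\Delta_s(k+2)\ge4\Delta_s(k)$.

The asymptotic formula follows from $(s+1)2^{k-2}\le\Delta_s(k)\le(s+1)2^k$. □

### 3.3. Echelon form, shape interaction matrix and random skeletons

The usual choices of columns can be exponentially worse than the best skeleton.

**Proposition 1.** *Under Assumptions 1, every $Q(J,\lambda)$ has order at most $d_{max}$. For $d\ge2$, consider the connected cluster*
$$\mathbf W=[\,e_1\ \cdots\ e_d\quad e_1+e_2\quad e_1-e_2\ \cdots\ e_{d-1}+e_d\quad e_{d-1}-e_d\,]$$
*in $\mathbb R^d$. The matrices $Q$ given by its reduced row echelon form and by its shape interaction matrix both have order $d$. If a skeleton is chosen uniformly at random, as in the random version of* [4, Algorithm 1], *then with probability at least $1-\exp(-d/40)$ the order is at least $d/10$ for all weights.*

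**Proof.** Within a cluster, the columns $p_j$ of $P$ satisfy the same linear relations as the $w_j$. They cannot split into two mutually orthogonal families, so the graph of $Q$ on the cluster is connected. We now use the standard shortest-path bound on rank (see [14]). For a shortest path $i_0,\dots,i_m$, the matrix $(\langle p_{i_a},p_{i_{b+1}}\rangle)_{0\le a,b<m}$ is triangular with nonzero diagonal. Thus $m\le d_{max}$.

The displayed cluster is connected by Theorem 1. The matrix $\mathbf W$ is its own reduced row echelon form, and $\mathbf W\mathbf W^T$ is diagonal. Consequently, both $\mathbf W^T\mathbf W$ and the shape interaction matrix $\mathbf W^T(\mathbf W\mathbf W^T)^{-1}\mathbf W$ vanish on pairs of columns with disjoint supports. In either graph, a walk from $e_1$ to $e_d$ needs at least $d$ steps.

Now let $B$ be any basis, and let $z$ be the number of the vectors $e_1,\dots,e_d$ in it. Suppose $e_i\in B$. Every other data point lies in exactly one of
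$$\operatorname{span}(e_1,\dots,e_i),\qquad\operatorname{span}(e_i,\dots,e_d).$$
Counting dimensions shows that $B$ contains a basis of each of these spaces. Hence every path between the two sides in the fundamental graph passes through $e_i$. A path from the first coordinate vector in $B$ to the last must therefore visit all $z$ of them. By Lemma 1, the order is at least $z$.

If $e_i\notin B$, its expansion in $B$ uses a vector with nonzero $i$th coordinate. That vector is one of $e_{i-1}\pm e_i$ and $e_i\pm e_{i+1}$, and it can be exchanged for $e_i$. This defines a map from bases omitting $e_i$ to bases containing it. The map is at most four-to-one and does not affect the other coordinate vectors.

Thus, conditional on which of $e_1,\dots,e_{i-1}$ belong to a uniformly random basis, $e_i$ belongs to it with probability at least $1/5$. It follows that $z$ stochastically dominates a binomial variable with parameters $d$ and $1/5$. Chernoff's inequality gives $\Pr(z<d/10)\le\exp(-d/40)$. □

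## 4. Conclusion

For noise-free connected clusters in independent subspaces, a well-chosen skeleton reduces the worst-case exponent from $d$ to order $\log d$, and the matrices (3.4) show that no skeleton can do better. With column weights, we obtained the exact worst-case exponent for skeletons and for every amount of oversampling. We also found its dependence on genericity up to an additive constant.

All our lower bounds hold with unit weights. The exact upper bounds use weights only to prevent cancellation in $P^TP$. For unweighted skeletons, the optimal worst-case exponent lies between $\kappa(d,n)$ and $2\kappa(d,n)$, and we have not determined its exact value.

## References

[1] R. Vidal, Subspace clustering, IEEE Signal Process. Mag. 28 (2) (2011) 52–68.

[2] J. Costeira, T. Kanade, A multibody factorization method for independently moving objects, Int. J. Comput. Vis. 29 (3) (1998) 159–179.

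[3] A. Aldroubi, A. Sekmen, Reduced row echelon form and non-linear approximation for subspace segmentation and high-dimensional data clustering, Appl. Comput. Harmon. Anal. 37 (2) (2014) 271–287.

[4] A. Aldroubi, A. Sekmen, A.B. Koku, A.F. Cakmak, Similarity matrix framework for data from union of subspaces, Appl. Comput. Harmon. Anal. 45 (2018) 425–435.

[5] A. Aldroubi, K. Hamm, A.B. Koku, A. Sekmen, CUR decompositions, similarity matrices, and subspace clustering, Front. Appl. Math. Stat. 4 (2019) 65, arXiv:1711.04178.

[6] A. Lubiw, V. Pathak, Reconfiguring ordered bases of a matroid, arXiv:1612.00958, 2016.

[7] W.T. Tutte, Connectivity in matroids, Canad. J. Math. 18 (1966) 1301–1324.

[8] U.S.R. Murty, Extremal critically connected matroids, Discrete Math. 8 (1974) 49–58.

[9] I. Newman, Y. Rabinovich, A lower bound on the distortion of embedding planar metrics into Euclidean space, Discrete Comput. Geom. 29 (2003) 77–81.

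[10] P. Drineas, M.W. Mahoney, S. Muthukrishnan, Relative-error CUR matrix decompositions, SIAM J. Matrix Anal. Appl. 30 (2) (2008) 844–881.

[11] J. Oxley, Matroid Theory, second ed., Oxford University Press, Oxford, 2011.

[12] S. Krogdahl, The dependence graph for bases in matroids, Discrete Math. 19 (1977) 47–59.

[13] N. Mrabah, Y. Melki, M. Bouguessa, R. Ksantini, S. Murtaza, T. Zia, LoomSC: scalable deep subspace clustering with projector factorization and exact spectral reduction, arXiv:2610.10266, 2026.

[14] S.M. Fallat, L. Hogben, The minimum rank of symmetric matrices described by a graph: a survey, Linear Algebra Appl. 426 (2007) 558–582.
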